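# Complete Rules of Probabilistic Independence for Circular Premises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt and van der Gaag extended five rules of Studený to infinite families of sound rules of probabilistic independence. We ask what such a family is complete for, and give an answer for their rule $G7$. Place the variables on a circle, and call an independence statement circular if it says that two arcs are independent given the variables lying between them on one side. We prove that, for finite-valued variables, the semi-graphoid rules and $G7$ derive every consequence of a set of circular statements, whether or not the consequence is itself circular. A graphical criterion decides these consequences in polynomial time. For the same premises and arbitrary real-valued variables, the semi-graphoid rules alone are complete, and every non-trivial member of the family $G7$ is unsound.

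**Keywords:** Probabilistic independence • Rules of independence • Completeness • Circular triplets • Structural semi-graphoid relations

## 1 Introduction

Rules of independence serve to find the statements that follow from given ones without inspecting a probability distribution. The semi-graphoid rules [13] do not find all of them. No finite system does [16], and the general implication problem is undecidable [9,11]. Completeness has therefore been sought for restricted premises. It is known for marginal, fixed-context and recursive sets of statements [6], for arbitrary consequences of saturated statements [7], and for two premises [18]. In all these cases the semi-graphoid rules suffice. For database dependencies, Sagiv and Walecka [15] solved a restricted implication problem that requires an infinite family of rules.

Bolt and van der Gaag [3] turned five rules of Studený [17] into infinite families $G3,\ldots,G7$ and proved them sound. This raises the question whether one of these families captures all probabilistic reasoning from some natural class of premises. Their rule $G7$ suggests such a class, since it arranges sets of variables on a circle and conditions on what lies between two of them. Statements of this form describe, for example, how far dependence reaches among measurements taken around a ring. On a line, they are the statements associated with D-vines [1].

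In this paper we prove that, for finite-valued variables, $G7$ and the semi-graphoid rules are complete for such circular premises and *arbitrary* conclusions. We also give a separation criterion that decides implication in polynomial time. For real-valued variables and circular premises, we show that the semi-graphoid rules alone are complete. For these premises, $G7$ thus accounts exactly for the difference between the two kinds of variables. Cycle rules play a similar part for finite and infinite databases [4].

The closest earlier work is phrased in other terms. Lam and Postnikov [10] describe the restrictions of submodular functions to cyclic intervals by balanced directed graphs, with directed cycles as the extreme cases. Together with the representability of positroids [14], this essentially determines which *circular* statements follow from circular premises in the finite-valued case. It does not decide other conclusions, because these involve sets that are not intervals. Our main task is to construct counterexamples for such conclusions. We use linear codes that have a basis adapted to each way of cutting the circle, an idea found in the characteristic generators of Koetter and Vardy [8] and related to the twist of Muller and Speyer [12]. Our proofs do not depend on results from these four papers.

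## 2 Preliminaries

We fix the rules, the notions of implication and the premises under study.

### 2.1 Rules of Independence

Let $V$ be a finite set of variables. Juxtaposition denotes union, and a variable is identified with its singleton. A *triplet* $\langle A,B\mid C\rangle$ consists of disjoint subsets of $V$ with $A,B\neq\varnothing$, and asserts that $A$ and $B$ are independent given $C$. It is *elementary* if $A$ and $B$ are singletons. The semi-graphoid system $\mathcal A$ consists of the rules

$$
\begin{aligned}
A1:&\quad \langle A,B\mid C\rangle\leftrightarrow\langle B,A\mid C\rangle,\\
A2:&\quad \langle A,BC\mid D\rangle\leftrightarrow\langle A,B\mid CD\rangle\wedge\langle A,C\mid D\rangle .
\end{aligned}
$$

By repeated use of these rules, $\langle A,B\mid C\rangle$ is equivalent to a conjunction of $|A|\cdot|B|$ elementary triplets. It also yields every triplet $\langle A',B'\mid C'\rangle$ with $A'\subseteq A$, $B'\subseteq B$ and $C\subseteq C'\subseteq ABC$. We call this *weakening*.

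For odd $n$ and disjoint non-empty sets $A_0,\ldots,A_n$, rule $G7$ of [3] reads

$$
\bigwedge_{p,k}\langle A_p,A_{p+k}\mid A_{p+1}\cdots A_{p+k-1}\rangle
\;\leftrightarrow\;
\bigwedge_{p,k}\langle A_p,A_{p-k}\mid A_{p-k+1}\cdots A_{p-1}\rangle .
$$

Here $p\in\{0,2,\ldots,n-1\}$ and $k\in\{1,3,\ldots,n\}$. Indices are taken modulo $n+1$, and the conditioning sets are empty for $k=1$. The case $n=1$ is trivial, and the case $n=3$ is Studený's rule $A7$.

### 2.2 Implication

By a *discrete* distribution we mean one in which each variable takes finitely many values. A set $P$ of triplets *implies* a triplet $\theta$ if every discrete distribution satisfying $P$ satisfies $\theta$. A rule is *sound* if its premises imply its consequents. When we admit arbitrary joint distributions of real-valued variables, we say so explicitly. The system $\mathcal A$ is sound for those as well [5,19].

The triplets satisfied by a discrete distribution form a *structural* semi-graphoid relation [17,19]. We need only the fact that structural relations are closed under all rules obtained by cancelling multiinformation terms. These rules include $\mathcal A$ and $G7$ [3, Proposition 5].

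### 2.3 Circular Triplets

From now on, $V=\{0,\ldots,N-1\}$, with $N\geq3$, is arranged clockwise on a circle. An *arc* is a non-empty set $[i,j]=\{i,i+1,\ldots,j\}$, with addition modulo $N$. Two disjoint arcs $A,B$ divide the circle into four parts, in the clockwise order

$$
A,\quad C(A,B),\quad B,\quad E(A,B),
$$

where $C(A,B)$ and $E(A,B)$ may be empty. We write

$$
\tau(A,B)=\langle A,B\mid C(A,B)\rangle .
$$

A triplet is *circular* if it has this form up to $A1$. Equivalently, each of the sets $C$, $AC$, $BC$ and $ABC$ in its four multiinformation terms is an arc or is empty. We assume that circular premises are written in the form $\tau(A,B)$.

If $B$ is split into two consecutive arcs $B',B''$, then $A2$ makes $\tau(A,B)$ equivalent to $\tau(A,B')\wedge\tau(A,B'')$. The same applies to splitting $A$. By induction, $\mathcal A$ gives

$$
\tau(A,B)\;\leftrightarrow\;\bigwedge_{i\in A,\ j\in B}\tau(i,j). \tag{1}
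$$

We can therefore record circular premises in a directed graph on $V$. Our graphs have no loops, but may contain both $i\to j$ and $j\to i$. For a graph $D$, let $T(D)$ consist of the triplets $\tau(i,j)$ for which $i\to j$ is *not* an edge. For a set $P$ of circular triplets, let $D_P$ contain the edge $i\to j$ unless some $\tau(A,B)\in P$ has $i\in A$ and $j\in B$. By (1), the sets $P$ and $T(D_P)$ are equivalent under $\mathcal A$.

## 3 Completeness for Circular Premises

We first describe the effect of $G7$ on the graph. Informally, the rule says that if no edge leaves a set of variables, then all edges entering that set can be deleted. All proofs are given in the appendix.

**Proposition 1.** *Let $D$ be a graph on $V$, and let $i\to j$ be an edge that lies on no directed cycle. Then $\tau(i,j)$ is derivable from $T(D)$ by $\mathcal A$ and one application of $G7$.*

We call a graph *cyclic* if each of its edges lies on a directed cycle. Deleting from $D$ all edges that lie on no directed cycle leaves a cyclic graph, the *core* $D^\circ$. We call a graph *weakly cyclic* if, for each partition of $V$ into two arcs, there are edges between these arcs in both directions or in neither.

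Next we read arbitrary elementary triplets $\langle a,b\mid K\rangle$ from a graph. An ordered pair $(A,B)$ of disjoint arcs is *blocked* if no edge goes from $A$ to $B$. The idea is to find a range of conditioning sets that are interchangeable with $K$, and then to look for a blocked pair that puts $a$ and $b$ on different sides. Start with $K^-=K^+=K$, and apply the following steps until neither changes anything.

- **Enlarging.** Take a blocked pair $(A,B)$ with $E(A,B)=\varnothing$ and $C(A,B)\subseteq K^+$. If one of $A,B$ contains both $a$ and $b$, add the variables of the other to $K^+$.
- **Reducing.** Take a blocked pair $(A,B)$ with $C(A,B)=\varnothing$ and $E(A,B)\cap K^-=\varnothing$. If one of $A,B$ contains both $a$ and $b$, remove the variables of the other from $K^-$.

A permitted step remains permitted, so the final sets do not depend on the order of the steps. We say that $K$ *separates* $a$ and $b$ if, for these final sets, there is a blocked pair $(A,B)$ with one of $a,b$ in $A$, the other in $B$, and

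$$
C(A,B)\subseteq K^+,\qquad E(A,B)\cap K^-=\varnothing. \tag{2}
$$

**Proposition 2.** *Let $D$ be a graph on $V$, and let $\theta=\langle a,b\mid K\rangle$ be any elementary triplet.*

1. *If $K$ separates $a$ and $b$ in $D$, then $\theta$ is derivable from $T(D)$ by $\mathcal A$.*
2. *If it does not and $D$ is cyclic, then some discrete distribution satisfies $T(D)$ and violates $\theta$.*
3. *If it does not and $D$ is weakly cyclic, then some distribution of real-valued variables satisfies $T(D)$ and violates $\theta$.*

Combining the two propositions gives our main result.

**Proposition 3.** *Let $P$ be a set of circular triplets, and let $\theta$ be any triplet over $V$. The following are equivalent:*

- *(a) $P$ implies $\theta$ for discrete distributions;*
- *(b) every structural semi-graphoid relation containing $P$ contains $\theta$;*
- *(c) $\theta$ is derivable from $P$ by $\mathcal A\cup\{G7\}$.*

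*For $\theta=\langle a,b\mid K\rangle$, these conditions hold if and only if $K$ separates $a$ and $b$ in $D_P^\circ$. For any $\theta$, they can be decided in time polynomial in $N$ and $|P|$. Moreover, some discrete distribution satisfies exactly the triplets derivable from $P$ by $\mathcal A\cup\{G7\}$.*

So once $G7$ is available, no other sound rule adds anything to a set of circular premises. This includes $G3,\ldots,G6$, and also the rules that have no multiinformation proof. As a check, take $N=3$, where all elementary triplets are circular. There are 22 cyclic graphs on three vertices: 18 strongly connected ones, three consisting of a single two-cycle, and the empty one. This agrees with the known number of probabilistic independence relations over three variables [2, Example 2.10].

For an example with a non-circular conclusion, let $N=5$ and let $P$ consist of

$$
\langle0,1\mid\varnothing\rangle,\quad
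\langle0,34\mid12\rangle,\quad
\langle2,34\mid\varnothing\rangle,\quad
\langle2,1\mid340\rangle,\quad
\langle1,3\mid2\rangle .
$$

The only edges of $D_P$ that start in $0$ or $2$ are $0\to2$ and $2\to0$. The core consists of these two edges and all edges among $1,3,4$ except $1\to3$. Consider the triplet $\langle1,2\mid3\rangle$. The pair $(\{1,2\},\{3\})$ is blocked, so a reducing step makes $K^-$ empty. The pair $(\{1\},\{2\})$ is blocked in the core and now satisfies (2). Hence $P$ implies $\langle1,2\mid3\rangle$.

The soundness proof of $G7$ cancels multiinformation terms, and these may be infinite for real-valued variables. The next proposition shows that, for circular premises, nothing beyond the semi-graphoid rules survives in that setting.

**Proposition 4.** *Let $P$ be a set of circular triplets, and let $\theta$ be any triplet over $V$. Every distribution of real-valued variables that satisfies $P$ also satisfies $\theta$ if and only if $\theta$ is derivable from $P$ by $\mathcal A$. This can be decided in time polynomial in $N$ and $|P|$.*

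Finally, we show that no member of the family $G7$ can be replaced by shorter rules.

**Proposition 5.** *Let $n=2m-1\geq3$. Rule $G7$ for this $n$, which has $m^2$ premise triplets, is not derivable from the sound rules having fewer than $m^2$ premise triplets. It is not sound for real-valued variables.*

Bolt and van der Gaag remark that the case $n=5$ cannot be derived from Studený's rules, which have at most four premises. Proposition 5 proves this for every odd $n\geq5$.

## 4 Conclusions and Future Research

We have identified a class of premises for which one of the generalized rules of [3] is exactly what the semi-graphoid rules lack. For circular premises and arbitrary conclusions, $\mathcal A\cup\{G7\}$ is complete for discrete distributions, and $\mathcal A$ is complete for real-valued variables. Both implication problems are solved by one separation criterion, applied to two different graphs.

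Our counterexamples are built from linear constraints and are in general not strictly positive. We have not determined which further rules circular premises require for strictly positive or regular Gaussian distributions. It would also be interesting to find classes of premises for which $G3$ or $G4$ plays the part that $G7$ plays here.

## Appendix: Proofs

We use the standard passage from linear spaces to random variables, which Matúš applied to independence relations (see [20]). We include a proof because we also need it in infinite dimension.

Let $F$ be a finite field, $Z$ an $F$-vector space of at most countable dimension, and $R$ a subspace of $Z^V$. We call the elements of $Z^V$ *words*, and write $R_S$ for the space of words in $R$ that vanish outside $S$.

**Lemma.** *There are real-valued variables $(X_v)_{v\in V}$, finite-valued if $Z$ is finite, that satisfy an elementary triplet $\langle a,b\mid K\rangle$ if and only if*

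$$
R_{abK}=R_{aK}+R_{bK}. \tag{3}
$$

*Proof.* Let $W=Z^V/R$, and let $W_S$ be the image in $W$ of the words vanishing outside $S$. Let $\xi$ be a random linear functional on $W$ with independent uniform values on a basis. Its values on any linearly independent family are then independent and uniform. Let $X_v$ be the restriction of $\xi$ to $W_v$. This amounts to a finite or countable sequence in $F$, which we encode as a real number. The variables in $S$ jointly carry the same information as the restriction of $\xi$ to $W_S$.

Suppose that $W_{aK}\cap W_{bK}=W_K$. Extend a basis of $W_K$ to bases of $W_{aK}$ and of $W_{bK}$. The union of these bases is linearly independent, so the triplet holds. Otherwise, take $y\in(W_{aK}\cap W_{bK})\setminus W_K$. Then $\xi(y)$ is a function of $(X_a,X_K)$ and also of $(X_b,X_K)$, and it is uniform given $X_K$. So the triplet fails.

Now $W_{aK}\cap W_{bK}=W_K+(W_a\cap W_{bK})$. The space $W_a\cap W_{bK}$ consists of the images of the $a$-components of the words $x\in R_{abK}$. Such an image lies in $W_K$ if and only if some $x'\in R_{aK}$ has $x'_a=x_a$, that is, if and only if $x\in R_{aK}+R_{bK}$. ∎

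### Proof of Proposition 1

Let $Y$ be the set of variables reachable from $j$, including $j$ itself. Then $i\notin Y$, and no edge leaves $Y$. List the maximal arcs of $Y$ and of its complement clockwise as $A_0,\ldots,A_n$, with $A_0\subseteq Y$. They alternate, so $n$ is odd.

By (1), the triplet $\tau(A_p,A_q)$ is derivable from $T(D)$ for all even $p$ and odd $q$. These triplets form the premise of $G7$. Up to $A1$, its consequent consists of the triplets $\tau(A_q,A_p)$. Choose $q$ and $p$ with $i\in A_q$ and $j\in A_p$. Then (1) gives $\tau(i,j)$. ∎

### Proof of Proposition 2, Part 1

All derivations here are from $T(D)$ by $\mathcal A$, and a statement with an empty second argument counts as derived. By (1), $\tau(A,B)$ is derivable for every blocked pair $(A,B)$. We claim that

$$
\langle ab,\,K^+\setminus K\mid K\rangle
\qquad\text{and}\qquad
\langle ab,\,K\setminus K^-\mid K^-\rangle \tag{4}
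$$

are derivable throughout the procedure. Initially both are trivial. Consider a step, and let $Y$ be the arc that is added or removed.

In an enlarging step, weakening the blocked triplet gives $\langle ab,Y\setminus K^+\mid K^+\rangle$. By $A2$, this and the first statement of (4) give that statement for $K^+\cup Y$.

In a reducing step we have $K^-\subseteq AB$, so weakening gives $\langle ab,K^-\cap Y\mid K^-\setminus Y\rangle$. By $A2$, this and the second statement of (4) give that statement for $K^-\setminus Y$. The claim follows.

From (4) and $A2$ we obtain $\langle ab,K^+\setminus K^-\mid K^-\rangle$. Let $K^-\subseteq K'\subseteq K^+$ and $Q=K'\setminus K^-$. Weakening gives $\langle a,Q\mid K^-\rangle$ and $\langle a,Q\mid bK^-\rangle$. Given these, two uses of $A2$ yield

$$
\langle a,b\mid K'\rangle\leftrightarrow\langle a,bQ\mid K^-\rangle\leftrightarrow\langle a,b\mid K^-\rangle .
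$$

Since $K$ is one of these sets $K'$, it suffices to derive $\langle a,b\mid K'\rangle$ for any one of them. For a blocked pair as in (2), weakening $\tau(A,B)$ does so for $K'=K^-\cup C(A,B)$. ∎

### Proof of Proposition 2, Parts 2 and 3

Suppose that $K$ does not separate $a$ and $b$. Let $K^-$ and $K^+$ be the final sets, put $H=V\setminus abK^-$, and fix a finite field $F$ with more than $N$ elements. We construct a space $R$ to which the lemma applies. The two parts differ only in Step 3.

**Step 1: edges supplied by non-separation.** A *gap* is a position between two neighbouring variables. We write $v^-$ and $v^+$ for the gaps just before and just after $v$. An edge $i\to j$ *covers* the gaps on the clockwise way from $i$ to $j$. Define $u(t)\in F$ to be $1$ if the gap $t$ lies on the clockwise way from $a$ to $b$, and $0$ otherwise.

A *run* is a non-empty set of consecutive gaps that does not contain all gaps. Its *interior* consists of the variables with both gaps in the run. Its two *ends* are the variables with exactly one gap in the run.

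Two disjoint runs $\sigma,\rho$ determine a pair of arcs $(A,B)$. Here $A$ consists of the variables met going clockwise from $\rho$ to $\sigma$, and $B$ of those met going from $\sigma$ to $\rho$. Then $C(A,B)$ is the interior of $\sigma$, and $E(A,B)$ is the interior of $\rho$. Each of $A,B$ contains one end of each run. An edge goes from $A$ to $B$ if and only if it covers all of $\sigma$ and none of $\rho$.

For $S\subseteq V\setminus ab$, partition the gaps into *$S$-classes* by joining $v^-$ to $v^+$ for each $v\in S$. Every class is a run whose interior lies in $S$ and whose ends lie outside $S$, and $u$ is constant on it. From here on, $\sigma$ ranges over the $K^+$-classes and $\rho$ over the $H$-classes. We claim the following.

- (i) If $u(\sigma)\neq u(\rho)$, some edge covers all of $\sigma$ and none of $\rho$.
- (ii) If $t\notin\sigma$, some edge covers all of $\sigma$ but not $t$.
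- (iii) If $t\notin\rho$, some edge covers $t$ and none of $\rho$.

In (i), the pair determined by $\sigma,\rho$ has one of $a,b$ in each arc and satisfies (2). It is therefore not blocked.

In (ii), if $u(t)\neq u(\sigma)$, apply (i) with the $H$-class of $t$. Otherwise, one arc of the pair determined by $\sigma,\{t\}$ contains both $a$ and $b$. The other arc contains an end of $\sigma$, which is not in $K^+$. If the pair were blocked, an enlarging step would still change $K^+$.

In (iii), if $u(t)\neq u(\rho)$, apply (i) with the $K^+$-class of $t$. Otherwise, one arc of the pair determined by $\{t\},\rho$ contains both $a$ and $b$. The other arc contains an end of $\rho$, which lies outside $abH$ and hence in $K^-$. If the pair were blocked, a reducing step would still change $K^-$.

**Step 2: two subspaces.** A *token* is a copy of an edge of $D$, and covers the same gaps as that edge. We take a separate *special* token for each instance of the three claims: $g(\sigma,\rho)$ for (i), $e(\sigma,t)$ for (ii), and $f(t,\rho)$ for (iii).

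Let $\Omega$ be a set of tokens containing the special ones. We specify it in Step 3. Let $U$ be the $F$-vector space with basis $\Omega$, and let $U_t$ be the span of the tokens that do not cover $t$. For a token $\omega$, let $\omega^*$ be its coordinate functional. Define

$$
\begin{aligned}
p_\rho&=\sum_{t\notin\rho}f(t,\rho)+\sum_{\sigma:\,u(\sigma)\neq u(\rho)}g(\sigma,\rho),\\
\lambda_\sigma&=\sum_{t\notin\sigma}e(\sigma,t)^*+\sum_{\rho:\,u(\rho)\neq u(\sigma)}\bigl(u(\sigma)-u(\rho)\bigr)\,g(\sigma,\rho)^* .
\end{aligned}
$$

By construction,

$$
p_\rho\in U_t\ \text{ for }t\in\rho,\qquad
\lambda_\sigma(U_t)=0\ \text{ for }t\in\sigma,\qquad
\lambda_\sigma(p_\rho)=u(\sigma)-u(\rho). \tag{5}
$$

Let $Z_0$ be the span of the differences $p_\rho-p_{\rho'}$, and let $Z_1$ be the subspace of $U$ on which all $\lambda_\sigma$ agree. By (5), $Z_0\subseteq Z_1$. Moreover, for every gap $t$,

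$$
Z_0\cap U_t=0\qquad\text{and}\qquad Z_1+U_t=U. \tag{6}
$$

For the first equality, let $\sum_\rho\mu_\rho p_\rho\in U_t$ with $\sum_\rho\mu_\rho=0$. If $t\notin\rho$, then $\mu_\rho$ is the coefficient of the token $f(t,\rho)$. This token covers $t$, so $\mu_\rho=0$. Only one class contains $t$, so its coefficient vanishes too.

For the second equality, let $w\in U$, and let $\sigma_0$ be the $K^+$-class of $t$. The vector

$$
w+\sum_{\sigma\neq\sigma_0}\bigl(\lambda_{\sigma_0}(w)-\lambda_\sigma(w)\bigr)\,e(\sigma,t)
$$

lies in $Z_1$, and it differs from $w$ by an element of $U_t$.

**Step 3: a common complement.** We now choose $\Omega$ and find a subspace $Z$ with

$$
Z_0\subseteq Z\subseteq Z_1\qquad\text{and}\qquad U=Z\oplus U_t\ \text{ for every gap }t. \tag{7}
$$

*Suppose that $D$ is cyclic.* For each special token, choose a directed cycle through its edge, and add new tokens for the other edges of that cycle. This gives a finite set $\Omega$ in which equally many tokens start and end at each variable $v$. Hence equally many tokens cover $v^-$ and $v^+$, so all $U_t$ have the same dimension.

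Take $Z$ maximal among the subspaces between $Z_0$ and $Z_1$ that meet every $U_t$ trivially. Such subspaces exist by (6). All spaces $Z+U_t$ have the same dimension. Suppose that they are proper subspaces of $U$. By (6), none of them contains $Z_1$, so each contains at most a fraction $1/|F|$ of its elements. As $|F|>N$, some $z\in Z_1$ lies in none of them. Then $Z+Fz$ contradicts the maximality of $Z$. So (7) holds, with $Z$ finite.

*Suppose that $D$ is weakly cyclic.* Let $\Omega$ contain countably infinitely many tokens for each edge. Two distinct gaps $s,t$ split $V$ into two arcs. The edges covering $s$ but not $t$ cross between these arcs in one direction, and those covering $t$ but not $s$ cross in the other. So either $U_s=U_t$, or infinitely many tokens cover $s$ but not $t$.

Enumerate all pairs $(t,\omega)$ of a gap and a token. Starting from $Z'=Z_0$, we treat these pairs in turn. We keep $Z'$ finite-dimensional, contained in $Z_1$, and such that $Z'\cap U_s=0$ for all $s$.

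If $\omega\in Z'+U_t$, we do nothing. Otherwise, use (6) to choose $q\in Z_1$ with $q-\omega\in U_t$. For each $s$ with $U_s\neq U_t$, choose a non-special token $\omega_s$ that covers $s$ but not $t$, and that has coefficient zero in $q$ and in all vectors of $Z'$. We choose these tokens to be distinct, and put

$$
z=q+\sum_s\omega_s .
$$

All $\lambda_\sigma$ vanish on non-special tokens, so $z\in Z_1$. Also $z-\omega\in U_t$. If $U_s=U_t$, then $z\notin Z'+U_s$, because $\omega\notin Z'+U_t$. If $U_s\neq U_t$, then $z\notin Z'+U_s$, because $\omega_s^*$ is $1$ on $z$ and vanishes on $Z'+U_s$. We may therefore replace $Z'$ by $Z'+Fz$, after which $\omega\in Z'+U_t$.

The union $Z$ of the resulting chain of spaces satisfies (7), and has at most countable dimension.

**Step 4: the premises hold.** For $w\in U$, let $w_t$ be its projection onto $U_t$ along $Z$. Define a word $x(w)\in Z^V$ by

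$$
x(w)_v=w_{v^+}-w_{v^-},
$$

and let $R=\{x(w):w\in U\}$. The map $w\mapsto x(w)$ is linear and vanishes on $Z$. A token $\omega$ of an edge $k\to l$ has $\omega_t=\omega$ at every gap $t$ that it does not cover. Hence $x(\omega)$ vanishes outside $[k,l]$.

Suppose that $i\to j$ is not an edge of $D$, and let $x(w)\in R_{[i,j]}$. Then $w_t$ is one and the same vector $w'$ for all gaps $t$ from $j^+$ clockwise to $i^-$, and $x(w)=x(w')$. The tokens occurring in $w'$ cover none of these gaps. So they are copies of edges $k\to l$ in which $k$ precedes $l$ in the sequence $i,i+1,\ldots,j$. None of these edges is $i\to j$, so each arc $[k,l]$ omits $i$ or $j$. Therefore

$$
x(w)\in R_{[i,j]\setminus j}+R_{[i,j]\setminus i}.
$$

This is (3) for $\tau(i,j)$. The variables given by the lemma thus satisfy $T(D)$.

**Step 5: the conclusion fails.** Since $Z\subseteq Z_1$, all $\lambda_\sigma$ have the same restriction $\lambda$ to $Z$. If $v\in K$, then $v^-$ and $v^+$ lie in one $K^+$-class $\sigma$, and (5) gives

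$$
\lambda\bigl(x(w)_v\bigr)=\lambda_\sigma(w_{v^+})-\lambda_\sigma(w_{v^-})=0
$$

for all $w\in U$. Furthermore, the components of each word in $R$ sum to zero. It follows that the functional $x\mapsto\lambda(x_a)$ vanishes on $R_{aK}$. It clearly vanishes on $R_{bK}$ as well.

Now let $w$ be any one of the vectors $p_\rho$, and write $\rho(t)$ for the $H$-class of $t$. Since $Z_0\subseteq Z$ and $p_{\rho(t)}\in U_t$, we have $w_t=p_{\rho(t)}$ for every $t$. So $x(w)$ vanishes on $H$, and hence lies in $R_{abK}$. But (5) gives

$$
\lambda\bigl(x(w)_a\bigr)=\lambda\bigl(p_{\rho(a^+)}-p_{\rho(a^-)}\bigr)=u(a^-)-u(a^+)=-1 .
$$

Thus (3) fails for $\theta$, and the variables given by the lemma violate $\theta$. If $D$ is cyclic, then $Z$ is finite and these variables are finite-valued. ∎

### Proof of Proposition 3

By Sect. 2.2, (c) implies (b), and (b) implies (a). First let $\theta=\langle a,b\mid K\rangle$. By Proposition 1, $T(D_P^\circ)$ is derivable from $P$ by $\mathcal A\cup\{G7\}$. If $K$ separates $a$ and $b$ in $D_P^\circ$, then part 1 of Proposition 2 gives (c). If it does not, then part 2 gives a discrete distribution that violates $\theta$ and satisfies $T(D_P^\circ)$. This set contains $T(D_P)$, so the distribution satisfies $P$, and (a) fails.

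A general triplet is equivalent under $\mathcal A$ to at most $N^2$ elementary ones. Each of (a), (b) and (c) holds for it if and only if it holds for all of these. This proves the equivalence.

The core is found by computing strongly connected components. There are $O(N^4)$ pairs of arcs, and a separation test makes at most $N$ effective enlarging or reducing steps. The decision therefore takes polynomial time.

For the last claim, choose for each non-derivable triplet a discrete distribution that satisfies $P$ and violates that triplet. Take the independent product of these finitely many distributions, in which each variable is the tuple of its versions in the factors. A triplet holds in the product if and only if it holds in every factor [2, proof of Lemma 2.5]. The product therefore satisfies exactly the derivable triplets. ∎

### Proof of Proposition 4

Start with $D_P$. Whenever two arcs $A,B$ partition $V$ and $(A,B)$ is blocked, delete all edges from $B$ to $A$. For such arcs, $\tau(A,B)=\langle A,B\mid\varnothing\rangle$ and $\tau(B,A)=\langle B,A\mid\varnothing\rangle$, so each deletion is justified by (1) and $A1$. In polynomial time we arrive at a weakly cyclic graph $D$ such that $T(D)$ and $P$ are equivalent under $\mathcal A$.

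As before, we may assume that $\theta=\langle a,b\mid K\rangle$ is elementary. If $K$ separates $a$ and $b$ in $D$, then $\theta$ is derivable by $\mathcal A$, by part 1 of Proposition 2. It then holds for all real-valued variables that satisfy $P$. Otherwise, part 3 gives real-valued variables that satisfy $P$ and violate $\theta$, and in particular $\theta$ is not derivable by $\mathcal A$. ∎

### Proof of Proposition 5

Let $N=2m$, and let $P$ consist of the $m^2$ triplets $\tau(i,j)$ with $i$ even and $j$ odd. This is the premise of $G7$ for $A_i=\{i\}$. For $P'\subseteq P$, write $\overline{P'}$ for the closure of $P'$ under $A1$.

Each set $\overline{P'}$ is closed under $A2$. Its triplets are elementary, so the rule cannot be applied from left to right. An application from right to left would need two conditioning sets whose sizes differ by one, whereas all conditioning sets in $P$ have even size.

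The consequent of $G7$ contains $\langle2,1\mid\varnothing\rangle$, which is not in $\overline P$ because $N\geq4$. By Proposition 4, the rule is not sound for real-valued variables.

Now obtain $P'$ by omitting one triplet from $P$. The graph $D_{P'}$ contains all edges between variables of equal parity, all edges from odd to even variables, and one edge from an even to an odd variable. It is strongly connected and hence cyclic. By parts 1 and 2 of Proposition 2, every triplet implied by $P'$ is derivable from it by $\mathcal A$, and so lies in $\overline{P'}$.

Consider an application of a sound rule to fewer than $m^2$ triplets of $\overline P$. Its premises lie in one of these sets $\overline{P'}$, and therefore so do its consequents. Hence $\overline P$ is closed under all such rules, while it is not closed under $G7$. ∎
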